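# On the exact deficiency of convolution type regression estimators under an unknown random design

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution type estimators aim at the kernel smoothed regression function. We find the second order term of the minimax risk for this target, with its exact constant, when the design density is unknown. Kernel and bandwidth are fixed. Kernel and regression function have Sobolev smoothness $s>d/2$, the errors are normal with constant variance, and the design density is bounded away from zero and infinity. The risk is maximal squared bias plus maximal variance over a known Sobolev ball, and all estimators compete. The least worst case excess over the efficiency bound is asymptotic to an explicit multiple of $n^{-2+d/(2s)}$. Among linear estimators the same holds for the maximal mean squared error. The bound is attained by approximately thresholding the eigenvalues of a spline smoother. The spline itself misses it for every penalty proportional to $1/n$. For designs with bounded Sobolev norm of order $0<\beta<s-d/2$ we also obtain the exact loss against a statistician who knows the design density.

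## 1 Introduction

Consider $n$ independent observations from the model

$$Y_i=r(T_i)+\varepsilon_i. \tag{1.1}$$

The design points have an unknown density $f$ on a bounded open convex set $D\subset\mathbb R^d$. The errors are $N(0,\sigma^2)$ and independent of the design. For $D=(0,1)$ and ordered design points, a convolution type estimator has the form

$$\sum_{i=1}^n Y_i\int_{x_{i-1}}^{x_i}\frac1hK\Big(\frac{t-x}{h}\Big)dx \tag{1.2}$$

with cell boundaries $x_i$. It is a quadrature rule for

$$\theta(r)=\int_D\varphi(x)r(x)\,dx,\qquad \varphi(x)=h^{-d}K\Big(\frac{t-x}{h}\Big),$$

and its appeal is that this target does not involve $f$. The efficiency bound for $\theta$ is $\sigma^2V(f)/n$, where $V(f)=\int\varphi^2/f$.

The midpoint cells of Gasser and Müller (1979) give $3/2$ times this variance. Chu and Marron (1991) and Hall and Turlach (1995) removed the factor by averaging neighbouring design points. Herrmann (1996) took kernel quantile estimates with a second bandwidth $g$ as cell boundaries. For smooth designs and $h\to0$ she found a relative excess variance of order $1/(ng)$ and balanced it against the additional bias. This leaves open how much of such an excess is unavoidable, and which weights make it smallest.

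We answer both questions for fixed $h$ in every dimension. Let $\|\cdot\|_s$ be the Sobolev norm of order $s>d/2$, and put

$$\mathcal R(\hat\theta,f)=\sup_{\|r\|_s\le L}\{E\hat\theta-\theta(r)\}^2+\sup_{\|r\|_s\le L}\operatorname{Var}\hat\theta .$$

All moments are unconditional. Write

$$\lambda=\frac{\sigma^2}{nL^2},\qquad m=\lambda^{-d/(2s)},\qquad \Gamma(f)=\int_D\varphi^2f^{\,d/(2s)-2}.$$

Suppose that $\|\varphi\|_s<\infty$, and let $\mathcal F$ consist of all densities between two fixed positive bounds. We prove

$$\inf_{\hat\theta}\sup_{f\in\mathcal F}\Big\{\mathcal R(\hat\theta,f)-\frac{\sigma^2V(f)}n\Big\}=\frac{\sigma^2m}{n^2}\Big\{c_1\sup_{\mathcal F}\Gamma+o(1)\Big\}, \tag{1.3}$$

where the infimum is over all estimators and

$$c_1=\frac1{(2\pi)^d}\int_{|\omega|\le1}\Big(\frac{1-|\omega|^{2s}}{1+|\omega|^{2s}}\Big)^2d\omega .$$

The formula also holds on small neighbourhoods of a density, and when $f$ is known to have Sobolev smoothness $\beta<s-d/2$. On bounded sets of smoothness $\beta>s-d/2$ the excess is of smaller order. On bounded open sets of smoothness $0<\beta<s-d/2$ one may replace the efficiency bound by the minimax risk for known $f$. The constant then becomes

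$$c_2=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{(1+|\omega|^{2s})^2}.$$

For the maximal mean squared error, (1.3) holds among linear estimators. Among all estimators we determine that constant only up to a factor $\pi^{d/s}$. The cases $h\to0$ and $\beta=s-d/2$ are not treated.

The first order theory of such functionals is well developed, see e.g. Delyon and Portier (2016) and, for the related missing data model, Robins et al. (2009). Weights which are minimax conditionally on the design go back to Speckman (1979) and Donoho (1994). Hirshberg, Maleki and Zubizarreta (2019) prove their efficiency under random design and bound the remainder from above. Mou et al. (2023) determine the local minimax risk up to a constant factor, and find that knowledge of the design does not matter at that precision. The present results measure how much it matters at second order.

Our formulation follows the second order minimax theory of Golubev and Levit (1996), Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006). There the second order term is essentially the Pinsker risk for a smooth function. Here it is caused by fluctuations of the design density of the same size as the sampling noise. This leads to a different rate, constant and estimator.

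Section 2 describes the estimators. Section 3 contains the risk expansion, the lower bound and the main theorem. Auxiliary results are proved in the Appendix.

## 2 Comparison of convolution type methods

For $\beta\ge0$ let $H^\beta$ be the space of restrictions to $D$ of functions $G$ on $\mathbb R^d$ with

$$(2\pi)^{-d}\int(1+|\omega|^{2\beta})|\hat G(\omega)|^2d\omega<\infty,\qquad \hat G(\omega)=\int G(x)e^{-i\omega\cdot x}dx .$$

The infimum of this integral over all extensions defines $\|\cdot\|_\beta^2$.

Throughout, $s>d/2$, $L$, $\sigma$ and $0\ne\varphi\in H^s$ are fixed and known. The class $\mathcal F$ consists of the densities with $f_-\le f\le f_+$, where $0<f_-<1/|D|<f_+<\infty$. Note that $m\to\infty$ and $m/n\to0$, both like a power of $n$.

### 2.1 Smoothing the cell boundaries

Let $\hat r_Y$ be the spline, or kernel ridge fit, which minimizes

$$\frac1n\sum_{i=1}^n\{Y_i-g(T_i)\}^2+\lambda\|g\|_s^2 .$$

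We call $\theta(\hat r_Y)$ the *spline estimator*. Conditionally on the design it is the minimax linear estimator of $\theta(r)$ (Speckman, 1979).

To see its relation to (1.2), take $D=(0,1)$ and $\varphi=1$, and replace $\|g\|_s^2$ by $\int (g')^2$. The weights are then the lengths of cells whose boundaries, with $x_0=0$ and $x_n=1$, minimize

$$\sum_{i=1}^{n-1}(T_{i+1}-T_i)\Big(x_i-\frac{T_i+T_{i+1}}2\Big)^2+\frac{\sigma^2}{L^2}\sum_{i=1}^n(x_i-x_{i-1})^2 .$$

So the Gasser-Müller midpoints are smoothed, as in Herrmann's proposal.

### 2.2 Thresholding the eigenvalues

Let $A$ be the hat matrix, $AY=(\hat r_Y(T_i))_{i\le n}$. For a polynomial $p(z)=z\tilde p(z)$ with $p(1)=1$ define

$$\hat\theta_p=\theta\big(\hat r_{\tilde p(A)Y}\big). \tag{2.1}$$

This linear estimator is the convolution of the kernel with a spline whose fitted values are $p(A)Y$. It does not use $f$. The choice $p(z)=z$ gives the spline estimator.

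The optimal filter turns out to be

$$p_*(z)=(2z-1)_+ .$$

The reason is the identity

$$p^2+(1-p)^2\frac z{1-z}=1-\frac{(1-p)(1+p-2z)}{1-z}. \tag{2.2}$$

By Proposition 1 below, the left side is the factor with which a spectral component of $\varphi/f$ enters the risk. It is at most one exactly when $2z-1\le p\le1$. The randomness of the design adds a term proportional to $p^2$, and under this restriction $p_*$ makes that term smallest.

We approximate $p_*$ by

$$p_q(z)=\frac zq+\Big(1-\frac1q\Big)\sum_{j=0}^q\binom qj z^j(1-z)^{q-j}\,p_*(j/q).$$

Then $p_q\to p_*$ uniformly. Jensen's inequality gives $0\le p_q\le z$ and $1+p_q-2z\ge(1-z)/q$. Hence

$$p_q^2+(1-p_q)^2\frac z{1-z}\le1-\frac{1-z}q. \tag{2.3}$$

### 2.3 Examples

An excess risk of $c\,\sigma^2m\Gamma(f)/n^2$ corresponds to the loss of $c\,m\Gamma(f)/V(f)$ observations. This number is the deficiency of Hodges and Lehmann (1970). For the uniform design on the unit cube we have $\Gamma=V$, so the kernel drops out. The local minimax deficiency for $d=s=1$ is therefore

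$$\frac{4-\pi}{2\pi}\,\frac L\sigma\,\sqrt n .$$

The Corollary below shows that spline estimators cannot get below the constant $2^{-d/(2s)}c_2$. For $d=1$ the values are as follows.

| | $c_1$ | $2^{-d/(2s)}c_2$ | $c_2$ |
|---|---|---|---|
| $s=1$ | 0.137 | 0.177 | 0.250 |
| $s=2$ | 0.201 | 0.223 | 0.265 |

## 3 Second order expansions and asymptotically optimal weights

Fix $f\in\mathcal F$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$, and put $v=\varphi/f$. Thus $\theta(r)=\langle v,r\rangle$ and $V(f)=\|v\|^2$.

On $H^s$ we use the norm $|g|^2=\|g\|^2+\lambda\|g\|_s^2$. By the spectral theorem there are an orthonormal basis $(e_k)$ of $L^2(f)$ and numbers $0<z_k<1$ such that $(\sqrt{z_k}\,e_k)$ is an orthonormal basis for $|\cdot|$. Define $Se_k=z_ke_k$ and $R=1-S$. The operator $S$ is the population version of the spline smoother, and its kernel is $S(x,y)=\sum z_ke_k(x)e_k(y)$. We put

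$$\delta_f=\delta_f(\lambda)=\langle v,Rv\rangle=\min_g\{\|v-g\|^2+\lambda\|g\|_s^2\}. \tag{3.1}$$

The minimum is attained at $g=Sv$.

Call a function $F$ on $[0,1]$ *admissible* if $F(z)=z\tilde F(z)$ with $\tilde F$ continuous. For such $F$ let

$$N_F(x)=\sum_kF(z_k)e_k(x)^2,\qquad I(F)=\frac1{(2\pi)^d}\int F\Big(\frac1{1+|\omega|^{2s}}\Big)d\omega .$$

Then $c_1=I(p_*^2)$ and $c_2=I(z^2)$. Lemma 1(i) of the Appendix gives $|N_F|\le Cm$. Constants $C$ never depend on $n$ or $f$.

We begin with variance and bias of the estimators (2.1).

**Proposition 1:** *Fix $p$ as in (2.1) and $L_1>0$. Uniformly in $f\in\mathcal F$ and $\|r\|_s\le L_1$,*

$$\frac n{\sigma^2}\operatorname{Var}\hat\theta_p=\|p(S)v\|^2+\frac1n\int v^2N_{p^2}f+\frac mn\,\{O(\delta_f^{1/2})+o(1)\}.$$

*Uniformly in $f\in\mathcal F$,*

$$\frac n{\sigma^2}\sup_{\|r\|_s\le L_1}\{E\hat\theta_p-\theta(r)\}^2=\frac{L_1^2}{L^2}\big\langle v,(1-p(S))^2SR^{-1}v\big\rangle+\frac mn\,\{O(\delta_f^{1/2})+o(1)\}.$$

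**Proof of Proposition 1:** Identify $g\in H^s$ with its coordinates in the basis $(\sqrt{z_k}e_k)$. With $\xi(x)=(\sqrt{z_k}e_k(x))_k$ and $b=(\sqrt{z_k}\langle v,e_k\rangle)_k$ we have

$$g(x)=g\cdot\xi(x),\qquad \theta(g)=b\cdot g,\qquad \lambda\|g\|_s^2=g\cdot Rg,\qquad |b|\le C .$$

Put $\Delta=n^{-1}\sum\xi(T_i)\xi(T_i)^\top-S$ and $G=(1+\Delta)^{-1}$. Then $\hat r_Y=n^{-1}G\sum Y_i\xi(T_i)$ and $\hat r_{AY}=(1-GR)\hat r_Y$. Define coefficients and random vectors by

$$\frac{p(1-x)^2}{1-x}=\sum_j\gamma_jx^j,\qquad \frac{1-p(1-x)}x=\sum_j\gamma_j'x^j,\qquad \Theta_j=(GR)^jGb .$$

Conditionally on the design, $\hat\theta_p$ has variance $(\sigma^2/n)\sum\gamma_j\,b\cdot\Theta_j$ and bias $-\rho\cdot X$, where

$$\rho=R^{1/2}r,\qquad X=R^{1/2}\sum_j\gamma_j'\Theta_j .$$

The condition $\|r\|_s\le L_1$ is equivalent to $|\rho|^2\le(L_1/L)^2\sigma^2/n$.

Inserting $G=1-\Delta+\Delta^2-\Delta^3G$ gives

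$$\Theta_j=R^jb-\sum_{i+i'=j}R^{i'}\Delta R^ib+\sum_{i+i'+i''=j}R^{i''}\Delta R^{i'}\Delta R^ib+\Theta_j^* .$$

We always have $\|G\|\le\|R^{-1}\|\le Cn$ and $\|\Delta\|\le Cm$. Lemma 1(iii) therefore yields

$$E|\Theta_j^*|^2\le C(m\log n/n)^3=o(m^2/n^2).$$

The linear term has mean zero. For vectors $y,y'$, a bounded operator $M$ and $\xi=\xi(T_1)$,

$$E\,y\cdot\Delta M\Delta y'=\frac1n\big\{E(y\cdot\xi)(\xi\cdot M\xi)(\xi\cdot y')-y\cdot SMSy'\big\}. \tag{3.2}$$

Now $(R^ib)\cdot\xi(x)=(SR^iv)(x)$. Moreover $\|Sv-v\|^2\le\delta_f$, and $\|SR^iv\|^2\le\delta_f$ for $i\ge1$. Since $|\xi|^2\le Cm$, all quadratic terms except the one with $i=i''=0$ go into the remainder, and

$$E\,b\cdot\Theta_j=\langle v,SR^jv\rangle+\frac1n\int v^2\,(\xi\cdot R^j\xi)\,f+\frac mn\{O(\delta_f^{1/2})+o(1)\}.$$

Summation with the weights $\gamma_j$ gives the first formula for the expected conditional variance.

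To bound the variance of the conditional bias, note that for $|y|\le1$

$$E(y\cdot\Delta R^ib)^2\le\frac1nE\big[(y\cdot\xi)^2(SR^iv)(T_1)^2\big]\le\frac{2\|v\|_\infty^2+Cm\delta_f}n .$$

The terms of higher order in $\Theta_j$ have second moment $O\{(m\log n/n)^2\}=o(m/n)$. So $\operatorname{Var}(\rho\cdot X)$ belongs to the remainder.

Finally let $X_0=R^{-1/2}(1-p(S))b$. By (3.2), $|EX-X_0|\le Cm/n$. Also

$$|X_0|^2=\langle v,(1-p(S))^2SR^{-1}v\rangle\le C\delta_f .$$

Maximizing $(\rho\cdot EX)^2$ over $\rho$ proves the second formula. □

The next result concerns $\mathcal R_0(f)=\inf_{\hat\theta}\mathcal R(\hat\theta,f)$, the minimax risk when $f$ is known. Its lower bound uses the argument of Low (1995).

**Proposition 2:** *For all $n$ and $f\in\mathcal F$ we have $n\mathcal R_0(f)/\sigma^2\ge V(f)-\delta_f$. Along every sequence $f=f_n\in\mathcal F$ with $\delta_f\to0$, the two sides differ by $o(m/n)$.*

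**Proof of Proposition 2:** Consider $r=\tau g$ with $g=Sv$ and $|\tau|\le\tau_0=L/\|g\|_s$. The Fisher information for $\tau$ is $J=n\|g\|^2/\sigma^2$. Let $B$ and $W$ be the maximal absolute bias and the maximal variance of $\hat\theta$ on this segment.

Along the segment the mean of $\hat\theta$ increases by at least $2\tau_0\theta(g)-2B$. By the Cramér-Rao inequality its derivative is at most $(WJ)^{1/2}$. Hence

$$\theta(g)\le B/\tau_0+(WJ)^{1/2}\le(B^2+W)^{1/2}(\tau_0^{-2}+J)^{1/2}. \tag{3.3}$$

Here $\tau_0^{-2}+J=n|g|^2/\sigma^2$ and $\theta(g)=|g|^2=V(f)-\delta_f$. This proves the inequality.

For the converse fix $\mu>1$. Let $S'$ be the smoother belonging to $\mu\lambda$, and put $m'=\mu^{-d/(2s)}m$. With the same $g$ define

$$\hat\theta=\frac1{n(n-1)}\sum_{i\ne j}\Big[g(T_i)Y_i-\{g(T_i)S'(T_i,T_j)-(S'g)(T_j)\}Y_j\Big].$$

The expression in braces has mean zero given $T_j$. So $E\hat\theta=\langle g,r\rangle$, and the maximal squared bias is $(\sigma^2/n)\langle v,SRv\rangle$. The Hoeffding decomposition and Lemma 1(i) give

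$$\operatorname{Var}\hat\theta\le\frac{\sigma^2\|g\|^2+\|g\,(r-S'r)\|^2}n+\frac{Cm'}{n^2},$$

with $C$ independent of $\mu$.

In the norm $|\cdot|$ belonging to $\mu\lambda$ we have $|r-S'r|^2\le\mu\lambda L^2$. Writing $g=v-Rv$ and using Lemma 1(i) again,

$$\|g\,(r-S'r)\|^2\le(2\|v\|_\infty^2+Cm'\delta_f)\,\mu\lambda L^2=o(m/n).$$

Since $\|g\|^2+\langle v,SRv\rangle=V(f)-\delta_f$, the assertion follows on letting $\mu\to\infty$. □

For the lower bound we let the design density fluctuate at random and align the regression function with the fluctuation. We then modify the score by an integration by parts in the design parameters, along a direction that depends on the data. This is a variant of the global Cramér-Rao bounds of Bobrovsky, Mayer-Wolf and Zakai (1987) and Gill and Levit (1995). It needs no normal approximation to the design experiment, and so it works for every $s>d/2$.

Call a density $f_0$ *regular* if it is the restriction of a function in $C^\infty(\mathbb R^d)$ and $f_-<\inf f_0\le\sup f_0<f_+$.

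**Proposition 3:** *Let $f_0$ be regular. Let $u\ge0$ be continuous on $[0,1]$, zero near $0$ and not identically zero. For large $n$ there are random densities $f_\alpha\in\mathcal F$ with the following properties.*

*(i) Uniformly in $\alpha$, $f_\alpha\to f_0$ in the supremum norm and in $H^\beta$ for every $0\le\beta<s-d/2$.*

*(ii) For fixed $\mu>0$ and $R_\mu(z)=\mu(1-z)/\{z+\mu(1-z)\}$,*

$$E\,\delta_{f_\alpha}(\mu\lambda)=\frac mn\{\Gamma(f_0)I(uR_\mu)+o(1)\}.$$

*(iii) For $c\in\{1,2\}$, uniformly over all estimators,*

$$E\Big\{\frac n{\sigma^2}\mathcal R(\hat\theta,f_\alpha)-V(f_\alpha)\Big\}\ge\frac mn\{\Gamma(f_0)I(uF_c)+o(1)\},$$

*where*

$$F_c(z)=\frac{c^2z^2}{1+u(z)}-(1-cz)^2-c^2z(1-z).$$

**Proof of Proposition 3:** In this proof $S$, $R$, $e_k$, $z_k$, $v$ and $\|\cdot\|$ refer to $f_0$, and $\Gamma=\Gamma(f_0)$. Note that $v\in H^s$. We write $M_v$ for multiplication by $v$.

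*Step 1. The prior.* Put $u_k=u(z_k)$ and keep only the indices with $u_k>0$. By Lemma 1(i) there are $O(m)$ of them. For $\alpha=(\alpha_k)$ define

$$a=n^{-1/2}\sum_k\sqrt{u_k}\,\alpha_ke_k,\qquad \bar a=\langle a,1\rangle,\qquad f_\alpha=f_0\,(1+a-\bar a).$$

Let $Z=(SR)^{1/2}M_v\,u(S)^{1/2}$, written in the basis $(e_k)$. Its operator norm is bounded. Let $\mathcal A$ be the set of all $\alpha$ with

$$|\alpha|^2\le C_0m,\qquad |Z\alpha|\le\|Z\|_{HS}+m^{1/4},\qquad \|a\|_\infty\le(m/n)^{1/2}\log n .$$

For large $C_0$ the standard normal probability of $\mathcal A$ tends to one. For the first two conditions this follows from Gaussian concentration. The first condition implies

$$\|a\|^2\le Cm/n,\qquad \|a\|_s^2\le Cm, \tag{3.4}$$

so that $a$ has a Hölder norm of order $m^{1/2}$. Each $a(x)$ has variance at most $Cm/n$. The third condition thus follows from a union bound over a grid of polynomial size.

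Let the prior density $\Pi$ be proportional to the standard normal density times $\chi^2$, where $\chi(\alpha)=\{1-\operatorname{dist}(\alpha,\mathcal A)\}_+$. On its support (3.4) still holds, $\|a\|_\infty=o(1)$, and $|Z\alpha|\le\|Z\|_{HS}+o(m^{1/2})$. Interpolation in (3.4) gives

$$\|a\|_\beta^2\le C\lambda^{1-d/(2s)-\beta/s}.$$

This proves (i).

By the Cauchy-Schwarz inequality, the prior mean of a nonnegative quadratic form in $\alpha$ is $1+o(1)$ times its normal mean. Further, $\nabla\log\Pi=-\alpha+2\nabla\chi/\chi$ and $|\nabla\chi|\le1_{\mathcal A^c}$ almost everywhere. Hence, uniformly in $y$,

$$E(y\cdot\nabla\log\Pi)^2\le(1+o(1))|y|^2. \tag{3.5}$$

The function $v_\alpha=\varphi/f_\alpha$ satisfies

$$E\|v_\alpha-v+va\|^2\le C\,E(\bar a^2+\|a^2\|^2)=o(m/n). \tag{3.6}$$

By (3.1), $\delta_{f_\alpha}(\mu\lambda)=(1+o(1))\|R_\mu(S)^{1/2}v_\alpha\|^2$ and $\|R_\mu(S)^{1/2}v\|^2\le\mu\lambda\|v\|_s^2=O(1/n)$. Therefore

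$$E\,\delta_{f_\alpha}(\mu\lambda)=n^{-1}\|R_\mu(S)^{1/2}M_v\,u(S)^{1/2}\|_{HS}^2+o(m/n).$$

Lemma 3(ii) now gives (ii).

*Step 2. The regression functions.* Put

$$g_\alpha=v-cS(va)=v-n^{-1/2}\sum_k\alpha_k\psi_k,\qquad \psi_k=c\sqrt{u_k}\,S(ve_k).$$

We have $\lambda\|S(va)\|_s^2=|Z\alpha|^2/n$ and $\lambda\|v\|_s^2=O(1/n)$. By Lemma 3(ii) there are numbers $\Psi=\Psi_n$ such that on the support of $\Pi$

$$\lambda\|g_\alpha\|_s^2\le\Psi=\frac mn\{\Gamma I(c^2z(1-z)u)+o(1)\}. \tag{3.7}$$

Let $\tau_n^2=\sigma^2/(n\Psi)=O(1/m)$. Then $r=\tau g_\alpha$ satisfies $\|r\|_s\le L$ for $|\tau|\le\tau_n$. Lemma 3(ii) and (3.6) also give

$$E\int(g_\alpha-v_\alpha)^2f_\alpha=\frac mn\{\Gamma I((1-cz)^2u)+o(1)\}, \tag{3.8}$$

$$P:=\sum_k\frac{\|\psi_k\|^2}{1+u_k}=m\Big\{\Gamma I\Big(\frac{c^2z^2u}{1+u}\Big)+o(1)\Big\}. \tag{3.9}$$

*Step 3. A modified score.* For fixed $\tau$ let $\mathcal L$ be the joint density of $\alpha$ and the data. Write $\varepsilon_i=Y_i-\tau g_\alpha(T_i)$, and let $\partial_k$ be the derivative in $\alpha_k$ at fixed data. With $\tilde\psi_k=\psi_k/(1+u_k)$ define

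$$\zeta_k=\frac1{\sigma^2\sqrt n}\sum_i\tilde\psi_k(T_i)\varepsilon_i,\qquad \Sigma=\frac1{\mathcal L}\Big\{\partial_\tau\mathcal L-\sum_k\partial_k(\zeta_k\mathcal L)\Big\}.$$

An estimator does not depend on $\alpha$, and $\Pi$ is Lipschitz with compact support. So the divergence term integrates to zero, and

$$\frac d{d\tau}E\hat\theta=E\,\hat\theta\,\Sigma. \tag{3.10}$$

Here we may assume that $E\hat\theta^2$ is bounded in $\tau$, since otherwise the average risk is infinite.

Let $U_k=\partial_k\log\{\Pi(\alpha)\prod_if_\alpha(T_i)\}$, that is

$$U_k=\partial_k\log\Pi+\sqrt{\frac{u_k}n}\sum_i\frac{e_k(T_i)-\langle e_k,1\rangle}{1+a(T_i)-\bar a}.$$

Since $\partial_k\varepsilon_i=\tau\psi_k(T_i)/\sqrt n$, differentiation yields

$$\Sigma=\frac1{\sigma^2}\sum_i\varepsilon_i\{g_\alpha(T_i)-Q_i\}+\frac\tau{\sigma^4}\sum_{i,j}M_{ij}(\varepsilon_i\varepsilon_j-\sigma^21_{i=j}), \tag{3.11}$$

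where

$$Q_i=n^{-1/2}\sum_k\tilde\psi_k(T_i)U_k,\qquad M_{ij}=n^{-1}\sum_k\tilde\psi_k(T_i)\psi_k(T_j).$$

Given $\alpha$ and the design, the two sums in (3.11) are centred and orthogonal.

Lemma 1(i) gives $\sum_k\psi_k(x)^2\le Cm$, so $|M_{ii}|\le Cm/n$. For $i\ne j$ we have $EM_{ij}^2\le C\|S\|_{HS}^2/n^2\le Cm/n^2$. The second term of (3.11) therefore has second moment $O(\tau^2m)$, which is $O(1)$ for $|\tau|\le\pi\tau_n$.

For the first term, integration by parts in $\alpha$ gives

$$E\,g_\alpha(T_1)Q_1=\frac1n\sum_kE\,\tilde\psi_k(T_1)\psi_k(T_1)=(1+o(1))\frac Pn .$$

Let $U'$ be the vector $U$ without the summand $i=1$. That summand contributes $O(m/n)$ to $Q_1$, uniformly, by Lemma 1(i). The remaining summands are independent and centred given $\alpha$. With (3.5) we obtain

$$E(y\cdot U')^2\le(1+o(1))\sum_k(1+u_k)y_k^2 .$$

Given $(\alpha,U')$, the density of $T_1$ is at most $(1+o(1))f_0$. Hence $EQ_1^2\le P/n+o(m/n)$. Altogether, for $|\tau|\le\pi\tau_n$,

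$$E\Sigma^2\le J:=\frac n{\sigma^2}\Big\{E\int g_\alpha^2f_\alpha-\frac Pn+o\Big(\frac mn\Big)\Big\}. \tag{3.12}$$

*Step 4. Conclusion.* Let $B_\alpha$ and $W_\alpha$ be the maximal absolute bias and the maximal variance of $\hat\theta$ under $f_\alpha$ on the segment $r=\tau g_\alpha$, $|\tau|\le\tau_n$. Since $E(\Sigma\mid\alpha)=0$, the derivative (3.10) is at most $(J\,EW_\alpha)^{1/2}$. As in (3.3),

$$E\,\theta(g_\alpha)\le\{E(B_\alpha^2+W_\alpha)\}^{1/2}(\tau_n^{-2}+J)^{1/2}. \tag{3.13}$$

The inequality between geometric and arithmetic mean turns this into

$$\frac n{\sigma^2}E(B_\alpha^2+W_\alpha)\ge E\Big\{2\theta(g_\alpha)-\int g_\alpha^2f_\alpha\Big\}-\Psi+\frac Pn+o\Big(\frac mn\Big).$$

The expression in braces equals $V(f_\alpha)-\int(g_\alpha-v_\alpha)^2f_\alpha$. Inserting (3.7) to (3.9) proves (iii). □

The three propositions combine to the main result. For $\mathcal G\subset\mathcal F$ put $\Gamma_{\mathcal G}=\sup_{\mathcal G}\Gamma$ and

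$$\mathcal E_1(\mathcal G)=\inf_{\hat\theta}\sup_{f\in\mathcal G}\Big\{\mathcal R(\hat\theta,f)-\frac{\sigma^2V(f)}n\Big\},\qquad \mathcal E_2(\mathcal G)=\inf_{\hat\theta}\sup_{f\in\mathcal G}\{\mathcal R(\hat\theta,f)-\mathcal R_0(f)\}.$$

Call $\mathcal G$ *$\beta$-open* if it is a nonempty subset of $\mathcal F\cap H^\beta$ which is relatively open for the norm $\|\cdot\|_\beta$. In particular $\mathcal F$ is $0$-open.

**Theorem:** *Assume model (1.1) and the conditions stated at the beginning of Section 2.*

*(i) If $\mathcal G$ is $\beta$-open for some $0\le\beta<s-d/2$, then*

$$\mathcal E_1(\mathcal G)=\frac{\sigma^2m}{n^2}\{c_1\Gamma_{\mathcal G}+o(1)\}.$$

*The bound is attained by (2.1) with $p=p_q$, where $q=q_n\to\infty$ sufficiently slowly. Uniformly in $f\in\mathcal F$ this estimator satisfies*

$$\mathcal R(\hat\theta_{p_q},f)\le\frac{\sigma^2V(f)}n+\frac{\sigma^2m}{n^2}\{c_1\Gamma(f)+o(1)\}.$$

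*(ii) If $\mathcal G$ is $\beta$-open and bounded in $H^\beta$ for some $0<\beta<s-d/2$, then*

$$\mathcal E_2(\mathcal G)=\frac{\sigma^2m}{n^2}\{c_2\Gamma_{\mathcal G}+o(1)\}.$$

*This bound is attained by the spline estimator.*

*(iii) If $\mathcal G\subset\mathcal F$ is nonempty and bounded in $H^\beta$ for some $\beta>s-d/2$, then $\mathcal E_1(\mathcal G)$ and $\mathcal E_2(\mathcal G)$ are $o(m/n^2)$.*

**Proof of the Theorem:** Regular densities are dense in $\mathcal F\cap H^\beta$. To see this, mix with the uniform density, dilate about a point of $D$, mollify and renormalize. Since $\Gamma$ is continuous, it suffices to prove the lower bounds with $\Gamma(f_0)$ for an arbitrary regular $f_0\in\mathcal G$. The densities of Proposition 3 then lie in $\mathcal G$ for large $n$.

(i) Take $c=2$ and $u=p_*$ in Proposition 3. Where $u>0$ we have $F_2=2z-1$, so $I(uF_2)=c_1$. This is the lower bound.

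For fixed $q$, Proposition 1 and (2.3) give

$$\frac nm\Big\{\frac n{\sigma^2}\mathcal R(\hat\theta_{p_q},f)-V(f)\Big\}\le-\frac{n\delta_f}{qm}+\frac1m\int v^2N_{p_q^2}f+O(\delta_f^{1/2})+o(1).$$

Consider any sequence $f=f_n\in\mathcal F$. Along a subsequence on which $\delta_f$ stays away from zero, the right side tends to $-\infty$. Along a subsequence with $\delta_f\to0$, it is at most $I(p_q^2)\Gamma(f)+o(1)$ by Lemma 3(i). So the latter bound holds uniformly on $\mathcal F$. By dominated convergence $I(p_q^2)\to c_1$, and a diagonal choice of $q_n$ completes the proof.

(ii) By Lemma 1(ii), $\delta_f\to0$ uniformly on $\mathcal G$. For $p(z)=z$, Proposition 1 and Lemma 3(i) give

$$\frac n{\sigma^2}\mathcal R(\hat\theta_p,f)=V(f)-\delta_f+\frac mn\{c_2\Gamma(f)+o(1)\}.$$

Together with Proposition 2 this is the upper bound.

For the lower bound use Proposition 3 with $c=\mu=1$, and note that $F_1+R_1=z^2/(1+u)$. By Proposition 2,

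$$\frac n{\sigma^2}E\{\mathcal R(\hat\theta,f_\alpha)-\mathcal R_0(f_\alpha)\}\ge\frac mn\Big\{\Gamma(f_0)I\Big(\frac{z^2u}{1+u}\Big)+o(1)\Big\}.$$

Now let $u$ increase to infinity on $(0,1]$.

(iii) We may assume $\beta\le s$. By Lemma 1(ii), $\delta_f(\mu\lambda)=o(m/n)$ uniformly on $\mathcal G$ for each fixed $\mu>0$. Let $\hat\theta^{(\mu)}$ be the spline estimator with penalty $\mu\lambda$, and mark the corresponding quantities by a prime. Proposition 1, with $L/\sqrt\mu$ in place of $L$ and with $L_1=L$, gives

$$\frac n{\sigma^2}\mathcal R(\hat\theta^{(\mu)},f)=V(f)+(\mu-2)\delta_f'-(\mu-1)\|R'v\|^2+\frac1n\int v^2N'_{z^2}f+\frac mn\{O(\delta_f'^{\,1/2})+o(1)\}. \tag{3.14}$$

The right side is at most $V(f)+\{C\mu^{-d/(2s)}+o(1)\}m/n$, with $C$ independent of $\mu$. By Proposition 2, every estimator has $n\mathcal R/\sigma^2\ge V(f)-o(m/n)$ on $\mathcal G$. Let $\mu\to\infty$. □

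We close with the consequences for mean squared error and for spline estimators.

**Corollary:** *Let $\mathcal G$ be as in part (i) of the Theorem.*

*(i) Replace $\mathcal R(\hat\theta,f)$ by $\sup_{\|r\|_s\le L}E\{\hat\theta-\theta(r)\}^2$. Then part (i) of the Theorem holds among all estimators $\sum w_i(T_1,\dots,T_n)Y_i$. Among arbitrary estimators the upper bound is unchanged, and the lower bound holds with $\pi^{-d/s}c_1$ in place of $c_1$.*

*(ii) For no fixed $\mu>0$ does the spline estimator with penalty $\mu\lambda$ attain $\mathcal E_1(\mathcal G)$ asymptotically. Indeed*

$$\liminf_{n\to\infty}\frac{n^2}{\sigma^2m}\sup_{f\in\mathcal G}\Big\{\mathcal R(\hat\theta^{(\mu)},f)-\frac{\sigma^2V(f)}n\Big\}\ge2^{-d/(2s)}c_2\Gamma_{\mathcal G}>c_1\Gamma_{\mathcal G},$$

*and the left side is infinite for $\mu>2$.*

**Proof of the Corollary:** (i) The maximal mean squared error is at most $\mathcal R$, which gives the upper bounds. For a linear estimator, squared bias and variance on the segment $r=\tau g_\alpha$ are both largest at $\tau=\tau_n$. So $B_\alpha^2+W_\alpha$ is a mean squared error, and Step 4 applies unchanged.

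For an arbitrary estimator carry out the construction with $L/\pi$ in place of $L$. This multiplies $m$ by $\pi^{-d/s}$. Independently of $\alpha$, give $\tau$ the density $w$ proportional to $\cos^2\{\tau/(2\tau_n)\}$ on $|\tau|\le\pi\tau_n$. Its Fisher information is $\tau_n^{-2}$. By (3.10) and $E(\Sigma\mid\alpha,\tau)=0$,

$$E\big[\{\hat\theta-\tau\theta(g_\alpha)\}\{\Sigma+w'(\tau)/w(\tau)\}\big]=E\,\theta(g_\alpha).$$

The Cauchy-Schwarz inequality and (3.12) give (3.13) with the Bayes mean squared error in place of $E(B_\alpha^2+W_\alpha)$. The rest is as before.

(ii) At a regular density $\delta'_f=O(1/n)$. So (3.14) and Lemma 3(i) give the normalized excess $\mu^{-d/(2s)}c_2\Gamma(f)+o(1)$. This settles $\mu\le2$. The strict inequality holds because $1/(1+2x)>(1-x)_+/(1+x)$ for $x>0$.

Let $\mu>2$. Since $x^2\le2x-2x/(1+x)$ on $[0,1]$, we have

$$\|R'v\|^2\le2\delta_f(\mu\lambda)-\delta_f(2\mu\lambda).$$

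Average (3.14) over $f_\alpha$ and apply Proposition 3(ii). The normalized excess is then at least $\Gamma(f_0)I(uF)+o(1)$, where

$$F=(\mu-2)R_\mu-\frac{2(\mu-1)R_\mu^2}{1+R_\mu}.$$

This function is positive for $z<1$ close to $1$. Choose $u$ supported there and arbitrarily large. □

## A Appendix

Throughout, $\ell=\lambda^{1/(2s)}$, so that $\ell^d=1/m$, and $n$ is large.

### A.1 On Sobolev spaces and the empirical smoother

We use three known facts.

1. There is one linear extension operator $g\mapsto g^e$ from $D$ to $\mathbb R^d$ which is bounded on $L^\infty$ and on every $H^\beta$, $\beta\ge0$ (Stein, 1970, Chapter VI, and interpolation).

2. For $0<\beta\le s$, multiplication by an element of $H^s$ is bounded on $H^\beta$. Composition with a smooth function vanishing at zero maps bounded sets of $H^\beta\cap L^\infty$ to bounded sets (Runst and Sickel, 1996, Chapters 4 and 5).

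3. Let $X_i$ be independent centred symmetric matrices with $\|X_i\|\le b$ and $\sum EX_i^2\le W$. Then for $x\ge\|W\|^{1/2}+b/3$,
$$\Pr\Big(\Big\|\sum X_i\Big\|>x\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{x^2}{2\|W\|+2bx/3}\Big)$$
(Tropp, 2015, Theorem 7.7.1). By truncation this extends to trace class operators.

**Lemma 1:** *The following statements hold uniformly in $f\in\mathcal F$.*

*(i) $\|g\|_\infty^2\le Cm|g|^2$ for $g\in H^s$. Consequently $S(x,x)=|\xi(x)|^2$, $\operatorname{tr}S$ and $\int S(x,y)^2f(y)\,dy$ are at most $Cm$.*

*(ii) If $f$ ranges over a bounded subset of $H^\beta$, $0<\beta\le s$, then $\delta_f(\lambda)\le C\lambda^{\beta/s}$.*

*(iii) For every $k$ there is $C_k$ with $\Pr\{\|\Delta\|>C_k(m\log n/n)^{1/2}\}\le n^{-k}$.*

**Proof of Lemma 1:** (i) Fourier inversion and the Cauchy-Schwarz inequality give

$$\|g\|_\infty^2\le C\int\frac{d\omega}{1+\lambda|\omega|^{2s}}\int(1+\lambda|\omega|^{2s})|\widehat{g^e}|^2d\omega\le Cm|g|^2 .$$

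The other bounds follow from $|\xi(x)|=\sup_{|g|\le1}g(x)$ and $z_k^2\le z_k$.

(ii) By facts 1 and 2, $v=\varphi/f$ is bounded in $H^\beta$. In (3.1) take for $g$ the part of $v^e$ with frequencies $|\omega|\le1/\ell$. Both terms are then $O(\ell^{2\beta})$.

(iii) Apply fact 3 with $b=Cm/n$ and $W=C(m/n)S$. Here $\|S\|\ge\langle1,S1\rangle\ge1-\lambda\|1\|_s^2\ge1/2$. □

### A.2 On the local spectrum of the smoother

The next lemma uses the description of leverage by a Christoffel function, compare Pauwels, Bach and Vert (2018). We need it for densities that change with $n$. Densities are set to zero outside $D$.

**Lemma 2:** *Let $y\in D$, $f=f_n\in\mathcal F$ and $\gamma_n\in[f_-,f_+]$. Suppose that $f_n(y+\ell\,\cdot)-\gamma_n\to0$ in $L^1_{loc}(\mathbb R^d)$. Then for every admissible $F$ and every $\eta>0$,*

$$N_F(y)=m\{\gamma_n^{d/(2s)-1}I(F)+o(1)\},\qquad \int_{|x-y|>\eta}S(x,y)^2f(x)\,dx=o(m).$$

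**Proof of Lemma 2:** Passing to subsequences, we may assume $\gamma_n\to\gamma$. First take $F(z)=z/(\kappa z+1-z)$ with $\kappa>0$. Then

$$N_F(y)=\sup_g\frac{g(y)^2}{\kappa\|g\|^2+\lambda\|g\|_s^2}.$$

The substitution $g=G((\cdot-y)/\ell)$ gives

$$\frac{N_F(y)}m=\sup_G\frac{G(0)^2}{\kappa\int f_n(y+\ell x)G(x)^2dx+(2\pi)^{-d}\int(\lambda+|\omega|^{2s})|\hat G|^2d\omega}.$$

Use fixed functions $G\in C_c^\infty$, which are dense in the Sobolev space on $\mathbb R^d$. This shows that the lower limit is at least

$$\frac1{(2\pi)^d}\int\frac{d\omega}{\kappa\gamma+|\omega|^{2s}}=\gamma^{d/(2s)-1}I(F). \tag{1}$$

Conversely, for even real $\psi\in C_c^\infty$ write $G(0)=\int\psi G+(2\pi)^{-d}\int(1-\hat\psi)\hat G$. By the Cauchy-Schwarz inequality the upper limit is at most

$$\frac1{(2\pi)^d}\int\Big\{\frac{\hat\psi^2}{\kappa\gamma}+\frac{(1-\hat\psi)^2}{|\omega|^{2s}}\Big\}d\omega .$$

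Pointwise minimization of the integrand gives (1). This value is approached by Schwartz functions with $\hat\psi=1$ near zero. Each of these is a limit, in the Schwartz topology, of compactly supported functions with the same moments up to order $\lceil s\rceil$. The integral converges along such an approximation. So the limit equals (1).

The functions $1/(\kappa z+1-z)$, $\kappa>0$, span a dense subspace of $C[0,1]$, because their derivatives in $\kappa$ at $1$ give all monomials. Since $\sum z_ke_k(y)^2\le Cm$, the first assertion follows for all admissible $F$.

For the second assertion note that

$$|g-S(\cdot,y)|^2=S(y,y)-\{2g(y)-|g|^2\}.$$

By the case $\kappa=1$, multiples of the above test functions make the right side an arbitrarily small fraction of $m$ in the limit. Their supports shrink to $y$. □

**Lemma 3:** *(i) Along every sequence $f=f_n\in\mathcal F$ with $\delta_f\to0$, and for admissible $F$,*

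$$\int v^2N_Ff=m\{I(F)\Gamma(f)+o(1)\}.$$

*(ii) Let $f$ be a fixed regular density, $F$ continuous on $[0,1]$ and $G$ admissible. Then*

$$\|F(S)M_vG(S)\|_{HS}^2=m\{I(F^2G^2)\Gamma(f)+o(1)\}.$$

**Proof of Lemma 3:** (i) The functions $g=Sv$ satisfy $\|v-g\|\to0$ and $\lambda\|g\|_s^2\to0$. For $x$ in a bounded set and any $\eta>0$ we have

$$|e^{i\ell x\cdot\omega}-1|^2\le\eta+C_\eta\lambda|\omega|^{2s}.$$

By Plancherel's theorem, $g^e(\cdot+\ell x)-g^e\to0$ in $L^2$, uniformly in such $x$. Hence $v(\cdot+\ell x)-v\to0$ in $L^2$ on compact subsets of $D$. As $\varphi$ is continuous, the same holds for $f_n(\cdot+\ell x)-f_n$ on compact subsets of $\{\varphi\ne0\}$.

By Fubini's theorem, every subsequence has a further subsequence along which Lemma 2 applies at almost every $y$ with $\varphi(y)\neq0$, with $\gamma_n=f_n(y)$. Dominated convergence proves (i).

(ii) The function $v$ is bounded and continuous. The second assertion of Lemma 2 and dominated convergence give

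$$\|M_vS-SM_v\|_{HS}^2=\iint\{v(x)-v(y)\}^2S(x,y)^2f(x)f(y)\,dx\,dy=o(m).$$

The same follows for every power of $S$. Approximate $G(z)/z$ uniformly by polynomials and use $\|S\|_{HS}^2\le Cm$. This yields $\|M_vG(S)-G(S)M_v\|_{HS}^2=o(m)$. Therefore

$$\|F(S)M_vG(S)\|_{HS}^2=\|(FG)(S)M_v\|_{HS}^2+o(m)=\int v^2N_{F^2G^2}f+o(m),$$

and part (i) completes the proof. □
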